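\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\usepackage[top=2.5cm,bottom=2.5cm,left=3cm,right=3cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\DeclareMathOperator{\osc}{osc}

\title{Reduced Collocation Without Affine Parameter Dependence:\\ A Fast Online Solver for Linear Uniformly Elliptic PDEs\\ and a Lower Bound for Prescribed Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether a good reduced basis is enough for the fast evaluation of a parameter-to-solution map when nothing is assumed about the parameter dependence. We consider classical solutions of linear uniformly elliptic equations in non-divergence form, with bounded coefficients, a nonnegative zero-order term and homogeneous Dirichlet data. Let the reduced space have dimension $d$ and satisfy a $C^3$--$L^2$ inverse inequality with constant $\kappa$. We construct a reduced collocation method that selects $\mathcal O(d\log\kappa)$ points online and performs $(d\log\kappa)^C$ online operations, after an offline phase of cost $\kappa^C$. Its $L^2$ error is at most $\mathcal O(\sqrt{d\log\kappa})$ times the smallest uniform residual attainable in the reduced space. The exponent $C$ depends only on the domain and the coefficient bounds, and is not explicit. We also prove that online selection is necessary on the ball in three or more space dimensions. There are smooth problems whose solutions lie exactly in a space with $d=3$, but for which every method that only samples the data at prescribed points needs a positive power of $\kappa$ samples.
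\end{abstract}

\section{Introduction}

Reduced basis methods (RBMs) are designed for parametric partial differential equations (PPDEs) that must be solved many times. An offline phase finds a space of small dimension $d$ that is close to all solutions. An online phase then computes $d$ coefficients for each new parameter. The approach pays off only if the online cost is essentially independent of the high-fidelity dimension $N$.

The reduced collocation method (RCM) of Chen and Gottlieb \cite{CG} obtains the coefficients from the strong form of the equation. Lei, Lei, Shi and Zeng \cite{LLSZ} emulate its least squares version by ReLU networks, following the Galerkin analysis of \cite{KPRS}, with the aim of a complexity governed by $d$ alone. However, their size bound contains a term of order $Nd^2$, and they assume that a network for the $N\times d$ collocation matrix is available. They verify this assumption for linear parameter dependence and leave nonlinear dependence for future work. Later results on networks for linear systems \cite{RB,DMU} also take the matrix as given. The difficulty thus lies in forming the reduced system, and it is shared by every online solver, neural or not.

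The usual remedy is to read the equation at a few points only. Empirical interpolation \cite{BMNP,CS} does this by compressing the coefficients, which requires a second low-dimensionality assumption. Reduced over-collocation \cite{CGJM} uses about $2d$ points selected offline and performs well in experiments. Points that change online have also been used successfully \cite{Peh,RSR}. To our knowledge, none of these works bounds the online cost in terms of the solution manifold alone.

We prove such a bound for linear uniformly elliptic equations in strong form with a nonnegative zero-order term. Theorem \ref{thm:main} gives an RCM with $\mathcal O(d\log\kappa)$ points and total online cost $(d\log\kappa)^C$, including the cost of finding the points. Here $\kappa$ is an inverse inequality constant, which is a power of $N$ for standard smooth discretizations. The coefficients may depend on the parameter and on the space variable in any way. Theorem \ref{thm:lower} shows that in dimension $n\ge3$ no choice of points made offline can achieve this, even for $d=3$. The lower bound also covers neural operators with fixed sensors, such as DeepONet \cite{Lu}. Together the theorems give an exponential gap between online and offline selection (Corollary \ref{cor}).

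The starting point is the maximum principle. Every nonzero function $v$ in the reduced space has a point where $|\cL v|$ is large for \emph{all} admissible operators $\cL$ at once, so each unstable direction of the reduced system can be removed by one more collocation point. A related mechanism separates online from batch reinforcement learning in the work of Zanette \cite{Zan}, and we count the points by a standard determinant argument, as in \cite{RVR}. The main task is to find such a point without scanning the domain. We descend through the scales and touch $v$ by paraboloids on balls of positive radius, a device used for another purpose in \cite{CaSo}. If $v$ is too rough for the descent to continue, the Krylov--Safonov estimate \cite{KS} provides a better paraboloid nearby. The lower bound rests on a phenomenon discovered by Safonov \cite{Saf}: in three dimensions, solutions can have arbitrarily small H\"older exponents. We give a direct construction of the functions that we need.

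Section \ref{sec:main} states the assumptions and results. Section \ref{sec:analysis} constructs and analyzes the solver, and Section \ref{sec:example} contains the examples behind the lower bound.

\section{Preliminaries and Main Results}\label{sec:main}

\subsection{Parametric PDE and Reduced Collocation Method}

Let $\Omega\subset\R^n$ be a bounded Lipschitz domain and let $\mathcal D$ be any set of parameters. For $\mu\in\mathcal D$ we consider
\begin{equation}\label{eq:pde}
\cL(\mu)u_\mu:=-a_\mu:D^2u_\mu+b_\mu\cdot\nabla u_\mu+q_\mu u_\mu=f_\mu\quad\text{in }\Omega,\qquad u_\mu=0\quad\text{on }\partial\Omega,
\end{equation}
where $a:A=\operatorname{tr}(aA)$. We write $\|v\|^2=|\Omega|^{-1}\int_\Omega v^2$, $\|v\|_\infty=\sup_\Omega|v|$ and $\|v\|_{C^j}=\max_{i\le j}\sup_\Omega|D^iv|$. Matrices and multilinear forms carry the operator norm, and logarithms have base $2$.

Let $\zeta_1,\dots,\zeta_d$ be an orthonormal basis of a reduced space $V$. For points $x_1,\dots,x_m\in\Omega$, the least squares RCM computes
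\begin{equation}\label{eq:ls}
\mathbf B_\mu=\big(\cL(\mu)\zeta_i(x_j)\big)_{j,i},\qquad
\mathbf c_\mu=(\mathbf B_\mu^T\mathbf B_\mu)^{-1}\mathbf B_\mu^T\big(f_\mu(x_j)\big)_j,\qquad
u^{\rm rb}_\mu=\sum_{i=1}^d(\mathbf c_\mu)_i\zeta_i .
\end{equation}
An online method has access to the problem only through \emph{samples}. A sample at $x$ consists of the values $a_\mu(x)$, $b_\mu(x)$, $q_\mu(x)$ and $f_\mu(x)$. A method has \emph{prescribed points} if its sampling points do not depend on $\mu$. These points may depend on the whole family of problems, and the output may be any function of the samples.

We work in exact real arithmetic. An arithmetic operation, a power, a comparison, a rounding, a table look-up and an $n\times n$ symmetric eigenvalue problem each count as one operation. Offline, we may also evaluate $\zeta_i$, $\nabla\zeta_i$, $D^2\zeta_i$ and the distance to $\R^n\setminus\Omega$ at a point.

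\subsection{Assumptions and Main Results}

\begin{assumption}\label{ass:op}
There is $\Lambda\ge1$ such that, for all $\mu$ and at every point of $\Omega$, the matrix $a_\mu$ is symmetric and
\[
I\le a_\mu\le\Lambda I,\qquad |b_\mu|\le\Lambda,\qquad 0\le q_\mu\le\Lambda .
\]
Operators with these bounds are called admissible. Problem \eqref{eq:pde} has a solution $u_\mu\in C^2(\Omega)\cap C(\bar\Omega)$.
\end{assumption}

\begin{assumption}\label{ass:basis}
The functions of $V\subset C^3(\Omega)\cap C(\bar\Omega)$ vanish on $\partial\Omega$, and $\kappa\ge4$ satisfies $\|v\|_{C^3}\le\kappa\|v\|$ for all $v\in V$.
\end{assumption}

\begin{remark}
Assumption \ref{ass:op} involves no affine decomposition, no smoothness in $\mu$ and no compactness of the set of coefficients. If $V$ lies in an $N$-dimensional space with a polynomial inverse inequality, such as a space of spectral elements of class $C^3$, then $\log\kappa=\mathcal O(\log N)$. Averaging the inequality $\sum_i\zeta_i(x)^2\le\kappa^2$ over $\Omega$ shows that $d\le\kappa^2$.
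\end{remark}

\begin{theorem}\label{thm:main}
Let Assumptions \ref{ass:op} and \ref{ass:basis} hold. There are a constant $C$, depending only on $n$, $\Lambda$ and $\Omega$, and a deterministic algorithm with the following properties.
\begin{enumerate}
\item The offline phase takes no samples. It uses at most $\kappa^C$ operations and storage.
\item For every $\mu\in\mathcal D$, the online phase takes $m\le Cd\log\kappa$ samples and computes the vector $\mathbf c_\mu$ of \eqref{eq:ls}. It uses at most $(d\log\kappa)^C$ operations in total.
\item For every $\mu\in\mathcal D$ we have $\mathbf B_\mu^T\mathbf B_\mu\ge C^{-1}I$ and
\[
\|u_\mu-u_\mu^{\rm rb}\|\le C\sqrt m\,\inf_{v\in V}\|f_\mu-\cL(\mu)v\|_\infty .
\]
\end{enumerate}
\end{theorem}

The infimum is at most $(n+2)\Lambda\inf_{v\in V}\|u_\mu-v\|_{C^2}$. The lower spectral bound in the third statement is the counterpart of a hypothesis of \cite{LLSZ}. The number of samples is optimal for deterministic methods up to the factor $C\log\kappa$. Indeed, if a method takes fewer than $d$ samples of the problem $-\Delta u=0$, then some nonzero $v\in V$ has $\Delta v=0$ at all its points and cannot be distinguished from zero.

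\begin{theorem}\label{thm:lower}
Let $n\ge3$ and let $\Omega$ be the unit ball. There are constants $\Lambda$ and $C$, depending only on $n$, with the following property. For every $m\ge1$ there are a three-dimensional space $V\subset C^\infty(\bar\Omega)$ satisfying Assumption \ref{ass:basis} with $\kappa\le(2m)^C$, and a finite family of problems with smooth data and $b_\mu=0$, $q_\mu=0$ satisfying Assumption \ref{ass:op}, such that:
\begin{enumerate}
\item every solution lies in $V$ and has norm $\|u_\mu\|=1$;
\item every method with $m$ prescribed points has error at least $1$ for some $\mu$.
\end{enumerate}
If the points are random, with a law independent of $\mu$, the expected error is at least $1/2$ for some $\mu$.
\end{theorem}

The algorithm of Theorem \ref{thm:main} solves these problems exactly with $\mathcal O(\log(2m))$ samples. Both theorems can also be expressed through the Kolmogorov widths $d_k(\cM)$ of the solution manifold $\cM=\{u_\mu:\mu\in\mathcal D\}$ in the norm $\|\cdot\|$. No high-fidelity dimension appears in this form.

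\begin{corollary}\label{cor}
Let Assumption \ref{ass:op} hold, let $\cM$ be bounded in $C^3$, and let $d_k(\cM)=\mathcal O(e^{-ck^\beta})$ for some $c,\beta>0$.
\begin{enumerate}
\item For a suitable reduced space spanned by snapshots, all $u_\mu$ can be computed to accuracy $\varepsilon$ with $(\log(1/\varepsilon))^{\mathcal O(1)}$ samples and online operations, and with storage $\varepsilon^{-\mathcal O(1)}$, as $\varepsilon\to0$.
\item For $n\ge3$ there is such a family on the unit ball, with $\beta=1$, for which every method with prescribed points needs at least $\frac12\varepsilon^{-1/C}$ samples to reach accuracy $\varepsilon$, for all small $\varepsilon$.
\end{enumerate}
\end{corollary}

\section{Theoretic Analysis}\label{sec:analysis}

In this section $C$ and $c$ denote large and small positive constants that depend only on $n$, $\Lambda$ and $\Omega$. Balls $B_r(x)$ are closed, and $B_r=B_r(0)$. Functions of $V$ are extended by zero, so each $v\in V$ is $\kappa\|v\|$-Lipschitz on $\R^n$.

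\subsection{Basic Definitions and Estimates}

For a symmetric matrix $A$, a vector $p$ and a number $z$, put
\[
\cP(A)=\min_{I\le a\le\Lambda I}(-a:A),\qquad \cF(A,p,z)=\cP(A)-\Lambda|p|-\Lambda\max\{-z,0\}.
\]
Both functions are Lipschitz continuous and nonincreasing in $A$. Every admissible operator satisfies
\begin{equation}\label{eq:F}
\cL w\ge\cF(D^2w,\nabla w,w).
\end{equation}
We use the Krylov--Safonov estimate in the following form.

\begin{lemma}[{\cite{KS}, \cite[Proposition 4.10]{CC}}]\label{lem:KS}
There is $\alpha_0=\alpha_0(n,\Lambda)\in(0,1)$ with the following property. Let $w\in C(\R^n)$, and suppose that $\cP(D^2\varphi(x))\le0$ whenever $\varphi\in C^2$ and $w-\varphi$ or $-w-\varphi$ has a local maximum at $x$. Then $\osc_{B_1}w\le Cs^{-\alpha_0}\osc_{B_s}w$ for all $s\ge1$.
\end{lemma}

Since $\Omega$ is bounded and Lipschitz, there is $\theta\in(0,1)$ such that $B_R(\xi)\setminus\Omega$ contains a ball of radius $\theta R$ for all $\xi\in\partial\Omega$ and $R>0$. Let $k=\lceil n\Lambda\rceil$, and fix $\alpha\in(0,\alpha_0/2]$ so small that
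\begin{equation}\label{eq:alpha}
1-8^{-2\alpha}\le(\theta/8)^k .
\end{equation}
The \emph{quotient} of $w$ at a pair $y\ne z$ is $|w(y)-w(z)|/|y-z|^\alpha$. Its supremum over pairs in a set $E$ is denoted by $[w]_E$, and $[w]=[w]_{\R^n}$.

\begin{definition}
A tuple $(x,r,p,A)$ is a \emph{contact} of $w$ with tolerance $\sigma\ge0$ if
\begin{equation}\label{eq:contact}
w(y)\le w(x)+p\cdot(y-x)+\tfrac12A(y-x)\cdot(y-x)+\sigma r^2\qquad\text{for all }y\in B_r(x).
\end{equation}
We call $B_r(x)$ the ball of the contact. Let $0<\nu\le1$, and let $B$ be a ball of radius $\rho$. We say that $w$ has a \emph{contact of quality $\nu$ in $B$} if $w$ or $-w$ has a contact $(x,\nu\rho,p,A)$ with tolerance zero such that
\[
B_{\nu\rho}(x)\subset B,\qquad |A|\le\nu^{-1}\rho^{\alpha-2},\qquad \cP(A)\ge\nu\rho^{\alpha-2}.
\]
\end{definition}

Quotients and qualities are invariant under the rescaling $w\mapsto s^{-\alpha}w(y+s\,\cdot)$. A contact of quality $\nu$ gives one of every smaller quality. It also gives a contact of quality $\nu s^{-2}$ in any ball of radius $s\rho$ that contains $B$.

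The next lemma is a quantitative form of Hopf's barrier argument.

\begin{lemma}\label{lem:barrier}
Let $0<h\le1$, $0<t\le1/8$ and $y,x_0\in B_{1/8}$. Suppose that $[w]_{B_1}\le1$, $w\le0$ on $B_1$, $w\le-h$ on $B_t(y)$, and $w(x_0)\ge-ht^k$. Then $w$ has a contact of quality $(ht)^C$ in $B_1$, on whose ball $w>-h$.
\end{lemma}

\begin{proof}
Let $\varphi(z)=ht^k|z-y|^{-k}$, and let $x$ maximize $w+\varphi$ on the annulus $t\le|z-y|\le3/4$. The point $x_0$ lies in this annulus and $|x_0-y|\le1/4$, so
\[
w(x)+\varphi(x)\ge(4^k-1)ht^k\ge2^kht^k .
\]
Since $w\le0$, we get $|x-y|\le1/2$. Since $\varphi\le h$ on the annulus, we get $w(x)\ge-h+2ht^k$. Hence $w>-h$ on the ball with center $x$ and radius $(ht^k)^{1/\alpha}\le1/8$. This ball misses $B_t(y)$ and therefore lies in the annulus. On it, $w\le w(x)+\varphi(x)-\varphi$.

On the annulus we have $|D^2\varphi|\le Cht^{-2}$, $|D^3\varphi|\le Cht^{-3}$ and
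\[
\cP(-D^2\varphi(z))\ge ht^kk|z-y|^{-k-2}(k+2-n\Lambda)\ge2ht^k .
\]
Take $p=-\nabla\varphi(x)$ and $A=-D^2\varphi(x)+ht^k(n\Lambda)^{-1}I$. Then $\cP(A)\ge ht^k$, and Taylor's formula gives \eqref{eq:contact} with $\sigma=0$ and $r=\min\{(ht^k)^{1/\alpha},ct^{k+3}\}$.
\end{proof}

We now show that a contact exists near any pair at which the H\"older seminorm is almost attained. It is essential that the losses are polynomial in $M$.

\begin{lemma}\label{lem:rough}
There is a constant $C_1\ge1$ with the following property. Let $M\ge2$ and $[w]\le1$. Suppose that $w$ has quotient at least $1/M$ at a pair $y,z$, and put $t=|y-z|$. Then $w$ has a contact of quality $M^{-C}$ in $B_{M^{C_1}t}(y)$.
\end{lemma}

\begin{proof}
Let $\mathcal K$ be the set of functions $g$ on $\R^n$ with $g(0)=0$, $\osc_{B_1}g=1$ and
\[
\osc_{B_s(x)}g\le s^{\alpha/2}(1+s^2+|x|^2)^{\alpha/2}\qquad(x\in\R^n,\ s>0).
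\]
This set is compact for locally uniform convergence. Since $3\alpha/2<\alpha_0$, no $g\in\mathcal K$ satisfies the conclusion of Lemma \ref{lem:KS}. Hence, for each $g\in\mathcal K$, there is a quadratic polynomial $P$ with $\cP(D^2P)>0$ such that $g-P$ or $-g-P$ has a strict local maximum. After a small uniform perturbation of $g$, the maximum over a fixed small ball is still attained in the concentric ball of half the radius. By compactness there is thus a constant $C$ such that, for every $g\in\mathcal K$, one of $\pm g$ has a contact $(x,1/C,p,A)$ with tolerance zero, $|x|\le C$, $|A|\le C$ and $\cP(A)\ge1/C$.

We reduce to this class by a point selection in the manner of Ekeland \cite{Eke}. After rescaling, $y=0$ and $t=1$. Let $\Gamma(x,s)$ be the exponential of the hyperbolic distance between $(x,s)$ and $(0,1)$ in the upper half-space, so that
\[
\Gamma+\Gamma^{-1}=(1+s^2+|x|^2)/s .
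\]
The continuous function $\Psi(x,s)=s^{-\alpha}\Gamma(x,s)^{-\alpha/2}\osc_{B_s(x)}w$ satisfies $\Psi(0,1)\ge1/M$ and $\Psi\le2\Gamma^{-\alpha/2}$. It therefore has a maximum at a point $(x_*,s_*)$ where $\Gamma\le(2M)^{2/\alpha}$. With $\omega=\osc_{B_{s_*}(x_*)}w$, the numbers $|x_*|$, $s_*^{\pm1}$ and $\omega^{\pm1}$ are all at most $M^C$.

Put $g(x)=(w(x_*+s_*x)-w(x_*))/\omega$. Translations and dilations are hyperbolic isometries, so the triangle inequality gives
\[
\Gamma(x_*+s_*x,s_*s)\le\Gamma(x_*,s_*)\,\Gamma(x,s).
\]
By maximality, $\osc_{B_s(x)}g\le s^\alpha\Gamma(x,s)^{\alpha/2}$. Thus $g\in\mathcal K$, and scaling back its contact proves the lemma.
\end{proof}

In the application the contact has to stay inside a given ball, or inside $\Omega$.

\begin{lemma}\label{lem:inside}
There are constants $C_0$ and $C_2\ge C_1$ with the following properties. Let $M\ge2$, let $w$ have quotient at least $1/M$ at a pair $y,z$, and put $t=|y-z|$.
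\begin{enumerate}
\item[(a)] Suppose that $[w]_{B_1}\le1$, $w\le0$ on $B_1$, $w(0)\ge-M^{-C_0}$ and $y,z\in B_{1/8}$. Let $B=B_{M^{C_1}t}(y)$ if $M^{C_1}t\le1/2$, and $B=B_1$ otherwise. Then $w$ has a contact of quality $M^{-C}$ in $B$.
\item[(b)] Suppose that $[w]\le1$ and $w=0$ outside $\Omega$. Then $w$ has a contact of quality $M^{-C}$ in $B_{M^{C_2}t}(y)$ whose ball lies in $\Omega$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) In the first case, extend $w$ from $B_1$ to $\R^n$ with the same seminorm and apply Lemma \ref{lem:rough}. In the second case, $h:=t^\alpha/(2M)\ge M^{-C}$. At one of the two points, say $y$, we have $w(y)\le-2h$. Hence $w\le-h$ on $B_{t'}(y)$, where $t'=\min\{h^{1/\alpha},1/8\}$. If $C_0$ is large, then $M^{-C_0}\le h(t')^k$, and Lemma \ref{lem:barrier} applies with $x_0=0$.

(b) If $B_{M^{C_1}t}(y)\subset\Omega$, we apply Lemma \ref{lem:rough}. Otherwise this ball contains a point $\xi\in\partial\Omega$, because $y$ or $z$ belongs to $\Omega$. Put
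\[
R_j=2\cdot8^jM^{C_1}t,\qquad m_j=\max_{B_{R_j}(\xi)}|w| .
\]
Then $m_0\ge t^\alpha/(2M)\ge M^{-C}R_0^\alpha$ and $m_j\le8^{\alpha j}R_0^\alpha$. So there is a first $j\ge1$ with $m_j\le8^{2\alpha}m_{j-1}$, and it satisfies $8^j\le M^C$.

Changing the sign of $w$ if necessary, we may assume that $w$ takes the value $m_{j-1}$ in $B_{R_j/8}(\xi)$. Set
\[
g(x)=R_j^{-\alpha}\big(w(\xi+R_jx)-m_j\big),\qquad h=R_j^{-\alpha}m_j\in[M^{-C},1].
\]
Then $g\le0$ on $B_1$, and $g=-h$ on a ball of radius $\theta/8$ contained in $B_{1/8}$. By \eqref{eq:alpha}, some $x_0\in B_{1/8}$ satisfies $g(x_0)\ge-h(1-8^{-2\alpha})\ge-h(\theta/8)^k$. Lemma \ref{lem:barrier} gives a contact of quality $M^{-C}$ on whose ball $g>-h$. In the original variables $w>0$ on this ball, so it lies in $\Omega$.

In both cases we finish by enlarging the surrounding ball to $B_{M^{C_2}t}(y)$.
\end{proof}

Once a contact is known to exist, an approximate one can be found by enumeration. A \emph{grid} is a set $2^{-j}\mathbb Z^n$ with $j\in\mathbb Z$.

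\begin{lemma}\label{lem:enum}
Let $\nu,\delta\in(0,1/2]$, and let $B$ be a given ball of radius $\rho$ with $[w]_B\le1$. Suppose that $w$ has a contact of quality $\nu$ in $B$ whose ball lies in $\Omega$. Then $(\nu\delta)^{-C}$ operations suffice to find a contact $(x,\nu\rho/2,p,A)$ of $w$ or $-w$ with tolerance $\delta\nu\rho^{\alpha-2}/10$, whose ball lies in $B\cap\Omega$, and for which
\[
|p|\le3\nu^{-1}\rho^{\alpha-1},\qquad|A|\le2\nu^{-1}\rho^{\alpha-2},\qquad\cP(A)\ge\tfrac12\nu\rho^{\alpha-2}.
\]
The procedure uses the values of $w$ and of the distance to $\R^n\setminus\Omega$ only on one grid of mesh at least $(\nu\delta)^C\rho$, and $x$ belongs to this grid.
\end{lemma}

\begin{proof}
We may take $\rho=1$. For the given exact contact, evaluating \eqref{eq:contact} at distance $\nu$ from its center in the direction $-p$ shows that $|p|\le2/\nu$.

Enumerate both signs and all $x,p,A$ with entries in $s\mathbb Z$ that satisfy the stated restrictions. Accept a candidate if \eqref{eq:contact} holds with half the stated tolerance at the grid points of its ball. Moving $x$, $y$, $p$ and $A$ by $\mathcal O(s)$ changes the two sides of \eqref{eq:contact} by at most $C(s^\alpha+s/\nu)$. Choose the mesh $s\ge(\nu\delta)^C$ so that this is at most $\delta\nu^3/80$. Then the rounded exact contact is accepted, and every accepted candidate satisfies \eqref{eq:contact} on its whole ball with the stated tolerance.
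\end{proof}

\subsection{Fast Search for a Collocation Point}

The following proposition is the core of the paper. It does not refer to any particular operator.

\begin{proposition}\label{prop:search}
There is $\gamma_0>0$, depending only on $n$, $\Lambda$ and $\Omega$, with the following property. Under Assumption \ref{ass:basis}, one can build a table with $\kappa^C$ operations such that, given the coefficients of any $v\in V$ with $\|v\|=1$, a further $(d\log\kappa)^C$ operations produce a point $x\in\Omega$ with
\[
|\cL v(x)|\ge\gamma_0\qquad\text{for every admissible }\cL .
\]
The table contains $\zeta_i(x)$, $\nabla\zeta_i(x)$ and $D^2\zeta_i(x)$ for all $i$.
\end{proposition}

\begin{proof}
\emph{Step 1: constants.} Let $\phi(x)=-c\,e^{(\Lambda+1)x_1}$, with $c$ so small that $|\phi|\le1/8$ on $\Omega$. Choose $\gamma_0\in(0,1/8]$ such that
\begin{equation}\label{eq:phi}
\cP(D^2\phi)-\Lambda|\nabla\phi|=(\Lambda+1)|\phi|\ge8\gamma_0\quad\text{on }\Omega .
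\end{equation}
Put $Z=d\log\kappa\in[2,\kappa^3]$, $M=5(d+n)$ and $\tau=1/(64\sqrt n)$. We always apply Lemma \ref{lem:inside} with $M/\tau^2$ in place of $M$. Let $\nu=Z^{-C}$ be a quality that is valid in both of its parts. With a sufficiently small $c$ and a sufficiently large $C\ge30$, set
\[
r_*=c/\kappa,\qquad J=\lceil\log(1/r_*)\rceil,\qquad\delta=c/J,\qquad K_0=C\nu^{-2},\qquad r_0=c/K_0 .
\]
Finally, we choose first $K_1$ and then $K$ as sufficiently large fixed powers of $Z$.

\emph{Step 2: the table.} Take a grid of mesh $\eta$, which will be fixed in Step 8. At its points in $\Omega$ we store the distance to $\R^n\setminus\Omega$ and the values of $\zeta_i$, $\nabla\zeta_i$ and $D^2\zeta_i$.

Consider one cube $Q_0\supset\bar\Omega$ with integer vertices, and the concentric triples of all dyadic cubes that meet $\Omega$ and have side length in $[\tau r_*,1]$. Let $Q$ be one of these cubes. For $w\in V$ and $p\in\R^n$, write $w_p(y)=w(y)-p\cdot y$. Each pair of distinct grid points $y,z\in Q$ defines a linear functional
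\[
(w,p)\mapsto\big(w_p(y)-w_p(z)\big)/|y-z|^\alpha
\]
on $V\times\R^n$. From any finite set of vectors one can select, in polynomial time, a basis of its span in which all the vectors have coordinates in $[-2,2]$. This is the approximate barycentric spanner of Awerbuch and Kleinberg \cite{AK}. We apply this to our functionals and store the resulting pairs, of which there are at most $d+n$.

\emph{Probing} $w_p$ on $Q$ means finding the stored pair with the largest quotient $T$. All quotients at grid pairs in $Q$ are then at most $2(d+n)T$. For a pair at distance greater than $\sqrt n\eta$ we round both points to the grid, and for closer pairs we use the Lipschitz constant. This gives
\begin{equation}\label{eq:probe}
[w_p]_Q\le4(d+n)T+\operatorname{Lip}(w_p)(\sqrt n\eta)^{1-\alpha}.
\end{equation}

\emph{Step 3: states.} Fix $v$ with $\|v\|=1$, and note that $\|v\|_\infty\ge1$. A \emph{state of height} $\gamma\ge\gamma_0$ is a contact $(x,r,p,A)$ of $w=v$ or $w=-v$ with tolerance $\delta\gamma$, such that $x$ is a grid point, $B_r(x)\subset\Omega$, $r\le r_0$, $\|v\|_\infty\le K_0\gamma$, and
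\begin{gather}
\cF(A,p,w(x))\ge3\gamma,\qquad|A|\le2K_0\gamma,\qquad|p|\le2K_0\gamma,\label{eq:I}\\
[w_p]_{B_r(x)}\le MK\gamma r^{2-\alpha}.\label{eq:II}
\end{gather}
The state is \emph{fresh} if \eqref{eq:I} holds with $4\gamma$ and $K_0\gamma$ in place of $3\gamma$ and $2K_0\gamma$.

The algorithm stops and returns $x$ as soon as it has a state with $r\le r_*$. To see that this is correct, insert $y=x\pm re$ with $|e|=1$ in \eqref{eq:contact}. Taylor's formula yields
\[
D^2w(x)\le A+(2\delta\gamma+\kappa r)I,\qquad|\nabla w(x)-p|\le r(\delta\gamma+\kappa+K_0\gamma).
\]
Therefore
\[
\cF(D^2w(x),\nabla w(x),w(x))\ge3\gamma-C(\delta\gamma+\kappa r_*+K_0r_0\gamma)\ge\gamma_0,
\]
and \eqref{eq:F} gives the assertion.

\emph{Step 4: restarting.} Suppose that we know $w=\pm v$, a vector $p$, a number $\Theta>0$ and a ball $B$ of radius $\rho\le r_0$ with the following three properties. First, $[w_p]_B\le\Theta$. Second, $w_p/\Theta$ has a contact of quality $\nu$ in $B$ whose ball lies in $\Omega$. Third,
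\begin{equation}\label{eq:restart}
\gamma':=\nu\Theta\rho^{\alpha-2}/10\ge2\Lambda(|p|+\|v\|_\infty).
\end{equation}
We claim that Lemma \ref{lem:enum}, applied to $w_p/\Theta$, produces a fresh state of height $\gamma'$ and radius $r'=\nu\rho/2$.

Indeed, it gives a contact $(x',r',p',A')$ of $w'=\pm w$ with tolerance $\delta\gamma'$, where $p'=\pm p+p''$ and
\[
\cP(A')\ge5\gamma',\qquad|A'|\le20\nu^{-2}\gamma',\qquad|p''|\le3\nu^{-1}\Theta\rho^{\alpha-1}\le K_0r_0\gamma' .
\]
By \eqref{eq:restart} and the choice of $r_0$, we have $\Lambda(|p'|+\|v\|_\infty)\le\gamma'$. This gives $\gamma'\ge\gamma_0$, $\|v\|_\infty\le K_0\gamma'$ and the fresh form of \eqref{eq:I}. Moreover,
\[
[w'_{p'}]_{B_{r'}(x')}\le\Theta+|p''|\rho^{1-\alpha}\le4\Theta/\nu\le160\,\nu^{-4}\gamma'(r')^{2-\alpha},
\]
which implies \eqref{eq:II} because $K$ is large.

\emph{Step 5: the first state.} Probe $v$ on $Q_0$. Let $T$ be the quotient and $t$ the distance of the pair that is found. Since $v$ vanishes outside $\Omega$, we have $[v]_{Q_0}=[v]\ge c$. For small $\eta$, \eqref{eq:probe} therefore gives $[v]\le MT$. Let $m_0$ be the maximum of $|v|$ on a grid of mesh comparable to $(MK_1)^{-1/\alpha}$, fine enough that $\|v\|_\infty\le m_0+T/K_1$.

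Suppose first that $m_0<T/K_1$. Then $\|v\|_\infty\le2T/K_1$, and hence $t^\alpha\le4/K_1$. Apply Lemma \ref{lem:inside}(b) to $v/(MT)$. Since $K_1$ is large, the ball in that lemma has radius $\rho\le r_0$. With $p=0$ and $\Theta=MT$ we get $\gamma'\ge\nu K_1\|v\|_\infty/20$, so \eqref{eq:restart} holds. Step 4 gives a fresh state.

Suppose next that $m_0\ge T/K_1$. Then $1\le\|v\|_\infty\le2m_0$ and $[v]\le MK_1m_0$. Choose $w=\pm v$ so that it takes the value $m_0$, and put
\[
\gamma=2\gamma_0m_0,\qquad r=\min\{r_0,\ c\delta,\ (4MK_1)^{-1/\alpha}\}.
\]
Every point $x$ that maximizes $w-m_0\phi$ over $\bar\Omega$ up to an error $\delta\gamma r^2/2$ satisfies $w(x)\ge m_0/2$, and therefore $B_r(x)\subset\Omega$. We find such a point by scanning a grid of mesh $Z^{-C}$. By Taylor's formula for $\phi$, the tuple $(x,r,m_0\nabla\phi(x),m_0D^2\phi(x))$ is a contact of $w$ with tolerance $\delta\gamma/2+Cm_0r\le\delta\gamma$. The fresh form of \eqref{eq:I} follows from \eqref{eq:phi}, from $w(x)>0$ and from the choice of $K_0$. Inequality \eqref{eq:II} holds because $K$ is chosen after $K_1$. So we again have a fresh state.

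\emph{Step 6: refining a state.} Let $(x,r,p,A)$ be a state of height $\gamma$ with $r>r_*$. Put $r'=\tau r$, $A'=A+512\delta\gamma I$ and
\[
P(y)=p\cdot(y-x)+\tfrac12A'(y-x)\cdot(y-x).
\]
By \eqref{eq:contact}, $(w-P)(y)\le w(x)$ for $r/16\le|y-x|\le r$. So the maximum of $w-P$ over $B_r(x)$ is attained in $B_{r/16}(x)$. By \eqref{eq:I} and \eqref{eq:II}, scanning a grid of mesh $Z^{-C}r$ finds a point $x'\in B_{r/16}(x)$ that attains this maximum up to $\delta\gamma(r')^2$. With $p'=\nabla P(x')$, the tuple $(x',r',p',A')$ is a contact of $w$ with tolerance $\delta\gamma$, and
\[
|p'-p|\le CK_0\gamma r,\qquad w(x')\ge w(x)-CK_0\gamma r .
\]
Consider at most $J$ consecutive refinements that start from a fresh state. Their radii add up to at most $2r_0$. The total changes of $A$ and $p$, and the total decrease of $w(x)$, are thus at most $C(J\delta+K_0r_0)\gamma$. By the choice of $\delta$ and $r_0$, \eqref{eq:I} remains true throughout.

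\emph{Step 7: testing the refinement.} It remains to secure \eqref{eq:II}. Let $Q$ be the triple of a dyadic cube that contains $x'$ and has side length in $[r',2r')$. Then
\[
B_{r'}(x')\subset Q\subset B_{4\sqrt nr'}(x')\subset B_{r/8}(x).
\]
Probe $w_p$ on $Q$. For small $\eta$, the last term of \eqref{eq:probe} is at most $\gamma(r')^2$.

If $T\le K\gamma(r')^{2-\alpha}$, then
\[
[w_{p'}]_{B_{r'}(x')}\le\big(4(d+n)K+1+CK_0\big)\gamma(r')^{2-\alpha}\le MK\gamma(r')^{2-\alpha}.
\]
Hence $(x',r',p',A')$ is a state, and we continue with it.

If $T>K\gamma(r')^{2-\alpha}$, we discard the refinement and consider
\[
g(z)=\frac{w_p(x+rz)-w_p(x)-2K_0\gamma r^2}{MK\gamma r^2},\qquad z\in B_1 .
\]
We have $g\le0$ by \eqref{eq:contact} and \eqref{eq:I}, and $[g]_{B_1}\le1$ by \eqref{eq:II}. The probed pair corresponds to a pair in $B_{1/8}$ at which $g$ has quotient at least $\tau^2/M$. Since $K$ is large,
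\[
g(0)=-2K_0/(MK)\ge-(M/\tau^2)^{-C_0}.
\]
Put $\Theta=MK\gamma r^{2-\alpha}$. Lemma \ref{lem:inside}(a) provides a known ball in $B_r(x)$, of radius $\rho\le r$, in which $w_p/\Theta$ has a contact of quality $\nu$. Condition \eqref{eq:restart} holds because $\gamma'\ge\nu K\gamma/10\ge6\Lambda K_0\gamma$. Step 4 gives a fresh state of radius at most $r/2$, and we continue with it.

\emph{Step 8: cost.} Each pass through Steps 6 and 7 at least halves the radius. There are therefore at most $J\le C\log\kappa$ passes. Each pass, and also Step 5, costs $Z^C$ operations.

We finally fix $\eta$, on which none of the constants above depends. In Step 7 we have $\operatorname{Lip}(w_p)\le\kappa+2K_0\gamma\le\kappa^C\gamma$ and $r'\ge\tau r_*$. So the requirements on the last term of \eqref{eq:probe} in Steps 5 and 7 hold once $\eta\le\kappa^{-C}$. Whenever a probed pair at distance $t$ leads to a restart, its quotient is at least $\kappa^{-C}$ times the Lipschitz constant of the probed function. Hence $t^{1-\alpha}\ge\kappa^{-C}$, and the ball used in Step 4 has radius $\rho\ge t$.

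Consequently all scanned grids have mesh at least $\kappa^{-C}$, with $C$ independent of $\eta$. We can thus choose a dyadic $\eta$, bounded below by a fixed power of $1/\kappa$, such that the stored grid contains all of them. The table is then built with $\kappa^C$ operations.
\end{proof}

\subsection{Approximation of the Parametric Map}

We can now describe the solver.

\medskip
\noindent\textbf{The offline phase.} Build the table of Proposition \ref{prop:search}.

\noindent\textbf{The online phase.} Start with $m=0$ and $G_0=0\in\R^{d\times d}$.
\begin{enumerate}
\item Attempt a Cholesky factorization of $G_m-\frac12\gamma_0^2I$. If this matrix is positive definite, return $\mathbf c_\mu$ from \eqref{eq:ls}. Otherwise the factorization yields a unit vector $\mathbf z$ with $\mathbf z^TG_m\mathbf z\le\frac12\gamma_0^2$.
\item Apply Proposition \ref{prop:search} to $\sum_i\mathbf z_i\zeta_i$, and call the resulting point $x_{m+1}$.
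\item Take a sample at $x_{m+1}$. Put $\mathbf b=(\cL(\mu)\zeta_i(x_{m+1}))_i$ and $G_{m+1}=G_m+\mathbf b\mathbf b^T$. Increase $m$ by one and go to 1.
\end{enumerate}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $S_m=G_m+\frac12\gamma_0^2I$. In every iteration,
\[
\mathbf z^TS_m\mathbf z\le\gamma_0^2\le(\mathbf b^T\mathbf z)^2\le(\mathbf b^TS_m^{-1}\mathbf b)(\mathbf z^TS_m\mathbf z).
\]
Hence $\det S_{m+1}=(1+\mathbf b^TS_m^{-1}\mathbf b)\det S_m\ge2\det S_m$. On the other hand, $|\mathbf b|\le(n+2)\Lambda\kappa$, and the inequality of arithmetic and geometric means gives
\[
2^m\le\det S_m/\det S_0\le(1+C\kappa^2m/d)^d .
\]
So the algorithm stops with $m\le Cd\log\kappa$. The bounds on the cost follow from Proposition \ref{prop:search}.

At termination $\mathbf B_\mu^T\mathbf B_\mu=G_m\ge\frac12\gamma_0^2I$, so the pseudoinverse of $\mathbf B_\mu$ has norm at most $\sqrt2/\gamma_0$. For every $v\in V$ it follows that
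\[
\|u_\mu^{\rm rb}-v\|\le\sqrt{2m}\,\gamma_0^{-1}\|f_\mu-\cL(\mu)v\|_\infty .
\]
The maximum principle \cite[Theorem 3.7]{GT} states that $\|w\|_\infty\le C\|\cL w\|_\infty$ for admissible $\cL$ and $w\in C^2(\Omega)\cap C(\bar\Omega)$ vanishing on $\partial\Omega$. We apply it to $w=u_\mu-v$ and add the two estimates.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}(1)]
Here constants may also depend on the bounds assumed for $\cM$. For small $t>0$, consider $t^{-d}\operatorname{vol}(u_1,\dots,u_d)$ over all finite tuples in $\cM$, where the volume is taken in $L^2$. This quantity is bounded. Indeed, $\cM$ is precompact, so only boundedly many members of a tuple can have distance greater than $t$ from all their predecessors.

Choose a tuple that attains at least half the supremum, and let $V$ be its span. Adding, replacing or deleting one member shows, respectively, that:
\begin{itemize}
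\item every $u\in\cM$ is within $2t$ of its orthogonal projection $v$ onto $V$;
\item the coefficients of $v$ with respect to $u_1,\dots,u_d$ lie in $[-2,2]$;
\item $\|\sum_ic_iu_i\|\ge\frac t2\max_i|c_i|$ for all real $c_i$.
\end{itemize}
If $d=0$, we output zero. Otherwise the last property gives $\kappa\le Cd/t$. It also gives $t/2\le d\cdot d_{d-1}(\cM)$, since some nonzero combination of the $u_i$ is orthogonal to any given space of dimension $d-1$. Hence $d\le C(\log(1/t))^{1/\beta}$.

The first two properties give $\|u-v\|\le2t$ and $\|u-v\|_{C^3}\le Cd$. By the Gagliardo--Nirenberg inequality
\[
\|w\|_{C^2}\le C\|w\|^{\vartheta}\|w\|_{C^3}^{1-\vartheta},\qquad\vartheta=2/(n+6),
\]
we get $\|u-v\|_{C^2}\le Cd\,t^\vartheta$. Now apply Theorem \ref{thm:main} with $t=\varepsilon^{2/\vartheta}$.
\end{proof}

\section{Examples on Which Prescribed Points Fail}\label{sec:example}

Throughout this section $n\ge3$, and the notation is independent of Section \ref{sec:analysis}. For a symmetric matrix $H$, put
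\[
\iota(H)=\min\{\lambda_{\max}(H),-\lambda_{\min}(H)\}.
\]
This function is even, positively homogeneous and $1$-Lipschitz. Matrices with $\iota(H)\ge c|H|>0$, for a common constant $c$, are called \emph{uniformly indefinite}. A function with uniformly indefinite Hessians solves a homogeneous uniformly elliptic equation. We will find many functions in one three-dimensional space whose Hessians are uniformly indefinite outside pairwise disjoint balls.

\subsection{Amplification of an indefinite Hessian}

Let $Q_s=[-s,s]^n$. For $\beta\ge1$, let $\cH(\beta)$ be the set of symmetric matrices with $H_{11}\ge1$, $H_{22}\le-1$ and $|H|\le\beta$.

\begin{lemma}\label{lem:amp}
There are $c_1\in(0,1)$ and $\beta_0,C\ge1$ such that for every $\beta\ge1$ there is a smooth function $G_\beta$, supported in the interior of $Q_1$, with $|D^2G_\beta|\le C\beta$ and the following properties.
\begin{enumerate}
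\item If $H\in\cH(\beta)$, then $\iota(H+D^2G_\beta(x))\ge1/2$ for all $x$.
\item On $Q_{c_1/\sqrt\beta}$ the matrix $D^2G_\beta$ is constant, and $-(H+D^2G_\beta)/\beta\in\cH(\beta_0)$ whenever $|H|\le\beta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\chi\in C_c^\infty(-1,1)$ equal $1$ on $[-\frac12,\frac12]$, and put $\psi(t)=t^2\chi(t)/2$. For a small constant $\epsilon$, define $\rho$ by $\epsilon^3\rho^{-2}=2\beta$, so that $\rho\le1/4$. Let $G_\beta=g_1+g_2+g_3$, where
\begin{align*}
g_1&=\epsilon\,\psi(x_3/\rho)\,\chi(x_1)\chi(x_2)\textstyle\prod_{i>3}\chi(x_i),\\
g_2&=-\epsilon^2\psi(x_1/\rho)\,\chi(2x_2)\chi(2x_3/\rho)\textstyle\prod_{i>3}\chi(2x_i),\\
g_3&=\epsilon^3\psi(x_2/\rho)\,\chi(4x_1/\rho)\chi(4x_3/\rho)\textstyle\prod_{i>3}\chi(4x_i).
\end{align*}
Near $\operatorname{supp}g_2\cup\operatorname{supp}g_3$ we have $g_1=\epsilon x_3^2/(2\rho^2)$. Near $\operatorname{supp}g_3$ we have $g_2=-\epsilon^2x_1^2/(2\rho^2)$. Let $H\in\cH(\beta)$ and $H'=H+D^2G_\beta(x)$.
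\begin{itemize}
\item Outside the supports of $g_2$ and $g_3$, we have $H'_{11}\ge1-C\epsilon$ and $H'_{22}\le-1+C\epsilon$.
\item On $\operatorname{supp}g_2\setminus\operatorname{supp}g_3$, we have $H'_{22}\le-1+C\epsilon^2$ and $H'_{33}\ge(\epsilon-C\epsilon^2)\rho^{-2}-\beta\ge1$.
\item On $\operatorname{supp}g_3$, the same bound holds for $H'_{33}$, and $H'_{11}\le\beta-(\epsilon^2-C\epsilon^3)\rho^{-2}\le-1$.
\end{itemize}
Here $C$ does not depend on $\epsilon$, so the first property holds for small $\epsilon$. On $Q_{\rho/8}$ we have
\[
D^2G_\beta=2\beta\operatorname{diag}(-\epsilon^{-1},1,\epsilon^{-2},0,\dots,0).
\]
This gives the second property with $\beta_0=1+2\epsilon^{-2}$.
\end{proof}

Iterating the lemma gives a Hessian that grows faster towards the origin than the Hessian of $|x|^{1/2}$.

\begin{lemma}\label{lem:mask}
There are $\sigma\in(3/2,2)$ and $C$ with the following property. For every $\beta\ge1$ there are $C_\beta\ge1$ and a sequence of triples $(\Sigma,\ell,h)$, along which $\ell\to0$ and $h\ell^{3/2}\to\infty$, such that $\Sigma$ is smooth and supported in the interior of $Q_1$. With $\langle x\rangle=\max\{|x|,\ell\}$, each triple satisfies
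\begin{gather}
\iota(H+D^2\Sigma)\ge C_\beta^{-1}\langle x\rangle^{-\sigma},\quad|H+D^2\Sigma|\le C_\beta\langle x\rangle^{-\sigma}\qquad(x\in Q_1,\ H\in\cH(\beta)),\label{eq:M1}\\
|D^2\Sigma|\le Ch\ell^{3/2}\langle x\rangle^{-3/2},\label{eq:M2}\\
D^2\Sigma=hE\ \text{ on }Q_\ell,\quad\text{with a constant matrix }E\in\cH(\beta_0).\label{eq:M3}
\end{gather}
\end{lemma}

\begin{proof}
Fix $\beta_1\ge\beta_0$, put $\varrho=c_1/\sqrt{\beta_1}$, and define $\sigma$ by $\beta_1=\varrho^{-\sigma}$. For large $\beta_1$ we have $\sigma\in(3/2,2)$. Let $\Sigma_1=G_\beta$, $\ell_1=c_1/\sqrt\beta$, $h_1=\beta$, and
\[
\Sigma_{j+1}(x)=\Sigma_j(x)+(-1)^jh_j\ell_j^2G_{\beta_1}(x/\ell_j),\qquad\ell_{j+1}=\varrho\ell_j,\qquad h_{j+1}=\beta_1h_j .
\]
By induction and Lemma \ref{lem:amp}(2), $D^2\Sigma_j$ is constant on $Q_{\ell_j}$, and there $(-1)^j(H+D^2\Sigma_j)/h_j\in\cH(\beta_0)$ for all $|H|\le\beta$.

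Take $(\Sigma,\ell,h)=(\Sigma_k,\ell_k,h_k)$ with $k$ even and large. The choice $H=0$ gives \eqref{eq:M3}. Now let $H\in\cH(\beta)$. On $Q_{\ell_j}\setminus Q_{\ell_{j+1}}$ for $j<k$, and on $Q_{\ell_j}$ for $j=k$, the preceding observation and Lemma \ref{lem:amp}(1) give
\[
\iota(H+D^2\Sigma)\ge h_j/2,\qquad|D^2\Sigma|\le Ch_j .
\]
Outside $Q_{\ell_1}$ the corresponding bounds are $1/2$ and $C\beta$. Since $h_j\ell_j^\sigma$ does not depend on $j$, this proves \eqref{eq:M1}. Since $h_j\ell_j^{3/2}$ increases to infinity, it also proves \eqref{eq:M2} as soon as $h\ell^{3/2}\ge\beta$.
\end{proof}

\subsection{A cusp that moves within a three-dimensional space}

\begin{proposition}\label{prop:cusp}
There are $R,c,C>0$, depending only on $n$, such that the following holds for every $J\ge1$. There are $2^J$ disjoint closed balls $D_\omega\subset B_R$, a three-dimensional space $V\subset C^\infty(B_R)$ satisfying Assumption \ref{ass:basis} on the interior of $B_R$ with $\kappa\le C^J$, and functions $v_\omega\in V$ such that
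\[
\iota(D^2v_\omega)\ge c|D^2v_\omega|>0\qquad\text{on }B_R\setminus\operatorname{int}D_\omega .
\]
\end{proposition}

\begin{proof}
The idea is to move the tip of the cusp $-|x|^{1/2}$ down a binary tree. Since the space has small dimension, unwanted cusps appear in all other branches. We hide them under copies of $\Sigma$.

\emph{Step 1: building blocks.} Fix a smooth function $U$ with $U(x)=-|x|^{1/2}$ for $|x|\ge1$. For such $x$,
\begin{equation}\label{eq:U}
D^2U=\tfrac12|x|^{-3/2}\Big(\tfrac32\frac{xx^T}{|x|^2}-I\Big),\qquad\iota(D^2U)=\tfrac14|x|^{-3/2}.
\end{equation}
Let $e=(2n,0,\dots,0)$. Let $\chi_R$ be the dilate of a fixed cut-off function, equal to $1$ on $B_{R/2}$ and supported in $B_{3R/4}$. For $0<r<1$, define
\[
U_\pm(x)=U(x)+\chi_R(x)\Big(r^{1/2}U\Big(\frac{x\mp e}{r}\Big)-U(x)\Big),\qquad d_\pm(x)=\max\{|x\mp e|,r\}.
\]
For $|x|\ge R/2$ the Hessian of $U_\pm-U$ is $\mathcal O(R^{-5/2})$. We can therefore fix $R\ge10n$, independently of $r$, so that on $B_R$
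\begin{equation}\label{eq:Upm}
|D^2U_\pm|\le Cd_\pm^{-3/2},\qquad\iota(D^2U_\pm)\ge cd_\pm^{-3/2}\quad\text{where }|x\mp e|\ge r .
\end{equation}
By \eqref{eq:U}, we also have
\begin{equation}\label{eq:signs}
\partial_1^2U_\pm\ge c,\qquad\partial_2^2U_\pm\le-c\qquad\text{on }\mp e+Q_1 .
\end{equation}

Next we choose a small $\eta>0$, then a number $\beta=C/\eta\ge10\beta_0$, and finally a triple $(\Sigma,\ell,h)$ far along the sequence of Lemma \ref{lem:mask}. Put $r=\ell/R$, and define $\lambda>0$ by $\lambda^2hr^{3/2}=4$. Then $r$ and $\lambda$ are as small as we wish in terms of $\eta$ and $C_\beta$. Until Step 5, the constants $C$ and $c$ do not depend on these choices. For $s\in\R$, let
\[
W_s=\frac{1+s}2U_++\frac{1-s}2U_--U+\eta(s-1)^2\Sigma(\cdot-e)+\eta(s+1)^2\Sigma(\cdot+e).
\]
This function is supported in $B_{3R/4}$, and it is a quadratic polynomial in $s$.

\emph{Step 2: the tree.} Fix $\vartheta\in\R$. To each word $\tau$ in the letters $\pm1$ we attach a point $x_\tau$ and a number $s_\tau$ by
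\[
x_\emptyset=0,\quad s_\emptyset=\vartheta,\qquad x_{\tau\pm}=x_\tau\pm r^{|\tau|}e,\quad s_{\tau\pm}=(s_\tau\mp1)/\lambda .
\]
The balls $D_\tau=x_\tau+r^{|\tau|}B_R$ are nested along the tree, and those of equal depth are disjoint. Define
\begin{equation}\label{eq:v}
v^\vartheta(x)=R^{1/2}+U(x)+\sum_{|\tau|<J}r^{|\tau|/2}\,W_{s_\tau}\Big(\frac{x-x_\tau}{r^{|\tau|}}\Big).
\end{equation}
This function vanishes on $\partial B_R$. Every $s_\tau$ is affine in $\vartheta$, so $v^\vartheta=v_0+\vartheta v_1+\vartheta^2v_2$ with fixed functions $v_0,v_1,v_2$. Let $V$ be their span.

For a word $\omega=(\omega_0,\dots,\omega_{J-1})$, take $\vartheta=\sum_j\omega_j\lambda^j$ and $v_\omega=v^\vartheta$. Call the prefixes of $\omega$ \emph{active}, and all other words \emph{passive}. An active word $\tau$ has $s_\tau=\sum_{j\ge|\tau|}\omega_j\lambda^{j-|\tau|}$, so $|s_\tau|\le2$. An induction on the depth shows that a passive child $\tau'$ of any word $\tau$ satisfies
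\begin{equation}\label{eq:s}
|s_{\tau'}|\ge1/\lambda,\qquad1+|s_\tau|\le3\lambda|s_{\tau'}| .
\end{equation}

\emph{Step 3: the Hessian inherited by a ball.} Let $S_j$ be the right-hand side of \eqref{eq:v} with $J$ replaced by $j$. For $|\tau|=j\le J$, put $F_\tau(x)=r^{-j/2}S_j(x_\tau+r^jx)$. We claim that, on $B_R$,
\begin{equation}\label{eq:types}
|D^2F_\tau-D^2U|\le17\beta_0\eta\quad(\tau\text{ active}),\qquad|D^2F_\tau-4\eta s_\tau^2E|\le\eta s_\tau^2\quad(\tau\text{ passive}).
\end{equation}
This is clear for the empty word. Suppose that it holds for $\tau$, and write $s=s_\tau$ and $s'=s_{\tau\pm}$. We have $F_{\tau\pm}(x)=r^{-1/2}(F_\tau+W_s)(\pm e+rx)$. By \eqref{eq:M3} and the definition of $\lambda$,
\[
D^2F_{\tau\pm}=\frac{1\pm s}2D^2U+4\eta(s')^2E+\mathcal O\big(r^{3/2}(1+s^2)\big).
\]
If the child is active, then $|s'|\le2$ and $|(1\pm s)/2-1|\le\lambda$. The distance from $D^2U$ is then at most $C\lambda+16\beta_0\eta+Cr^{3/2}\le17\beta_0\eta$. If the child is passive, then by \eqref{eq:s} the first and last terms together are at most $C\lambda^2(s')^2\le\eta(s')^2$. This proves \eqref{eq:types}.

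\emph{Step 4: indefiniteness.} Take a point of $B_R\setminus\operatorname{int}D_\omega$. Let $\tau$ be the longest word of length at most $J$ such that $\operatorname{int}D_\tau$ contains the point, and let $\tau=\emptyset$ on $\partial B_R$. Write $s=s_\tau$.

If $|\tau|=J$, then $\tau$ is passive, and $D^2v_\omega$ is a positive multiple of $D^2F_\tau$. This is uniformly indefinite by \eqref{eq:types}. Otherwise $D^2v_\omega$ is a positive multiple of $H=D^2(F_\tau+W_s)(x)$ for some $x\in B_R$ with $|x-e|\ge\ell$ and $|x+e|\ge\ell$. There are two cases.

Suppose that $\tau$ is passive. By \eqref{eq:types}, both matrices $D^2F_\tau/(\eta(s\mp1)^2)$ belong to $\cH(10\beta_0)\subset\cH(\beta)$. Consider the sum of $D^2F_\tau$ and the two terms of $D^2W_s$ that contain $\Sigma$. By \eqref{eq:M1} on the disjoint cubes $\pm e+Q_1$, and by \eqref{eq:types} elsewhere, both $\iota$ and the norm of this sum are comparable to $\eta s^2\min\{d_+,d_-\}^{-\sigma}$, up to a factor $CC_\beta$. The remaining terms of $H$ are at most $C|s|\min\{d_+,d_-\}^{-3/2}$. They are negligible, because $|s|\ge1/\lambda$ and $\sigma>3/2$.

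Suppose that $\tau$ is active, with active child $\tau+$. The other possibility is symmetric. Then $|s-1|\le2\lambda$ and
\[
H=D^2U_++D^2(F_\tau-U)+\eta(s+1)^2D^2\Sigma(x+e)+\frac{s-1}2D^2(U_+-U_-)+\eta(s-1)^2D^2\Sigma(x-e).
\]
Outside $-e+Q_1$ the third term vanishes. By \eqref{eq:types}, \eqref{eq:Upm} and \eqref{eq:M2}, and since $\lambda^2h\ell^{3/2}=4R^{3/2}$, we have there
\[
|H-D^2U_+|\le C(\eta+\lambda)d_+^{-3/2}.
\]
So $H$ is uniformly indefinite by \eqref{eq:Upm}. On $-e+Q_1$ the last term vanishes. By \eqref{eq:signs} and \eqref{eq:types}, the sum of the first two terms, divided by $\eta(s+1)^2$, lies in $\cH(\beta)$ for small $\eta$ and $\beta=C/\eta$. By \eqref{eq:M1}, both $\iota$ and the norm of the sum of the first three terms are comparable to $\eta d_-^{-\sigma}$, up to a factor $CC_\beta$. The fourth term is at most $C\lambda d_-^{-3/2}$ and is negligible.

In every case, the constant of indefiniteness is independent of $J$ and $\omega$.

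\emph{Step 5: the inverse inequality.} All parameters are now fixed. The coefficients of the affine function $\vartheta\mapsto s_\tau$ are at most $C^{|\tau|}$, so \eqref{eq:v} gives $\|v_i\|_{C^3}\le C^J$. Outside the two balls of depth one, the functions $v_0,v_1,v_2$ do not depend on $J$. They are linearly independent there. Indeed, only $v_0$ is nonzero near $\partial B_R$. Outside the cubes $\pm e+Q_1$ we have $v_2=0$ and $v_1=(U_+-U_-)/2\not\equiv0$. Finally, $v_2=\eta\Sigma(\cdot-e)\not\equiv0$ on $e+(Q_1\setminus B_\ell)$. Thus $\|\sum_ic_iv_i\|\ge c\max_i|c_i|$, which gives $\dim V=3$ and $\kappa\le C^J$.
\end{proof}

\subsection{Proof of the lower bounds}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Apply Proposition \ref{prop:cusp} with $J=\lceil\log(2m)\rceil$. Rescale to the unit ball, and normalize so that $\|v_\omega\|=1$. Write $H=D^2v_\omega$.

Near each point of $\bar\Omega\setminus\operatorname{int}D_\omega$ there are constant unit vectors $e_\pm$ with $\pm He_\pm\cdot e_\pm\ge c|H|/2>0$. In such a neighborhood, put
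\[
a=I+\frac{2n}c\,e_-e_-^T+t\,e_+e_+^T,\qquad t=-\frac{\operatorname{tr}H+(2n/c)\,He_-\cdot e_-}{He_+\cdot e_+}\in[0,C].
\]
This field is smooth and satisfies $a:H=0$. We combine these fields, and the field $I$ on $\operatorname{int}D_\omega$, by a partition of unity. The result is a smooth field $a_\omega$ with $I\le a_\omega\le\Lambda I$, where $\Lambda$ depends only on $n$. The function $f_\omega=-a_\omega:D^2v_\omega$ is supported in $D_\omega$.

The family consists of the problems with data $(a_\omega,\pm f_\omega)$. Their solutions are $\pm v_\omega$. Any $m$ points miss at least half of the disjoint balls $D_\omega$. If they miss $D_\omega$, the two problems with index $\omega$ have the same samples, while their solutions are at distance $2$. So one of the two errors is at least $1$. For random points, some $D_\omega$ is missed with probability at least $1/2$, and the two expected errors then add up to at least $1$.
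\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}(2)]
Let $C_*\ge4$ be such that the family of depth $J$ above has $\kappa\le C_*^J$. Multiply its right-hand sides by $C_*^{-J}$, and take the union over all $J\ge1$. All solutions then satisfy $\|u_\mu\|_{C^3}\le1$, and $d_{3J}(\cM)\le C_*^{-J}$. With $J=\lceil\log(2m)\rceil$, every method with $m$ prescribed points has error at least $C_*^{-J}\ge(2m)^{-C}$.
\end{proof}

\begin{remark}
Theorem \ref{thm:lower} is false for $n=2$, by a classical argument of Bernstein. In the plane,
\[
(a:H)^2\ge\Lambda^{-1}\operatorname{tr}(H^2)+2\det H\qquad\text{for }I\le a\le\Lambda I,
\]
as one sees in an eigenbasis of $H$. On the disc, $\int\det D^2v\ge0$ if $v$ vanishes on the boundary. With $H=D^2v(x)$, the mean of the right-hand side is therefore a quadratic form on $V$ that dominates $c\|v\|^2$. By Carath\'eodory's theorem, it is a convex combination of the forms at no more than $d(d+1)/2+1$ points. Weighted least squares collocation at these points is stable for all admissible operators with $b=0$ and $q=0$.
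\end{remark}

\section{Conclusions}

For the linear elliptic problems of Assumption \ref{ass:op}, a smooth reduced basis with small residuals is all that an efficient online phase requires. No compression of the coefficients or of their parameter dependence is needed, and the resolution enters the online cost only through $\log\kappa$. On the ball in three or more dimensions, this can be achieved in general only by choosing the collocation points online.

These are complexity results in exact arithmetic. The exponent in the operation count comes from the Krylov--Safonov estimate, and the algorithm uses constants obtained by compactness, so we do not claim that the search is practical in its present form. The lower bound concerns methods that see the problem only through samples. It does not apply to a network that receives an informative encoding of $\mu$. Nonlinear equations, indefinite zero-order terms, and divergence-form equations with discontinuous coefficients are not covered by the upper bound.

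\end{document}
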